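# The Price of Double Adaptivity in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully online social learning, a network must track a changing hypothesis while it relearns, from occasional labeled samples, likelihood models that also change. The doubly adaptive (A²SL) strategy is known to recover from each drift. We determine how many wrong decisions these recoveries must cost in total. Consider two Gaussian hypotheses at distance at least $\Delta$ in total dimension $M$, labels arriving at rate $q$, $S$ changes of hypothesis, and $R\le S$ changes of model. Over a long horizon, and up to its logarithm, the worst-case cost is
$$\Delta^{-2}\Big(S+R\sqrt M/q+q^{-\alpha}\sqrt{MRS}\Big).$$
Because of the last term, the two drifts together can cost polynomially more than the sum of their separate costs. The best strategy has $\alpha=0$. The best strategy that accumulates scores trained on labels has $\alpha=1/2$, so no choice of step-sizes, combination weights, loss or classifier takes A²SL below that level. A polynomial-time strategy attains $\alpha=1/4$, and beliefs that are low-degree polynomials of the features cannot improve on this exponent. The three matching strategies need no tuning.

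## I. Introduction and Related Work

Social learning lets a group of agents identify a hypothesis by combining private observations with the opinions of their neighbors. Adaptive social learning [2] handles a changing hypothesis when the likelihoods are known. Social machine learning [3], [4] handles unknown likelihoods by offline training. Carpentiero, Bordignon, Matta and Sayed [1] allow both the hypothesis and the likelihoods to drift. Their A²SL strategy trains a classifier continuously on labeled data and feeds its scores to a discounted belief update.

The main theorem of [1] bounds the error probability after a drift by the sum of a model-learning transient, a social-learning transient and a steady-state term. It does not say how short the two transients can be made together, or whether the architecture is the right one. The recent converse for decentralized decisions in [5] concerns known, fixed models and does not address these questions.

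We answer both for binary Gaussian problems by counting wrong decisions over a whole sequence of drifts. First, the two transients cannot be shortened independently: the product of their costs is bounded below by the dimension. Second, when labels arrive at rate $q$, the architecture loses a factor of up to $q^{-1/2}$, whatever classifier it uses. This loss can be removed by searching past *prediction* data for hypothesis changes that were missed. A spectral search reduces it to $q^{-1/4}$ in polynomial time, and we prove a low-degree barrier at the same exponent.

The closest statistical work is on likelihood-free testing. Huang and Meyn [6] and Gerber and Polyanskiy [7] showed that, in a single static test, the product of the training and test sample sizes must exceed a dimension-dependent threshold. Our general converse applies this mechanism at every hypothesis change. In that setting all test samples share one hypothesis and label-trained scores are optimal, so the separation between exponents does not arise.

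Block averaging followed by principal components was used for hidden Markov Gaussian mixtures by Zhang and Weinberger [8] and by Karagulyan and Ndaoud [9]. Kaddouri and Ndaoud [10] study offline and online clustering in such models, and Gafni, Iyengar and Zeevi [11] study the reuse of data under recurring means. Here the means change at unknown times, there is a labeled stream, and the hypothesis may follow any pattern. The exponent $1/4$ comes from patterns in which one hypothesis is rare.

The contrast between exhaustive and spectral search is familiar from sparse principal components [12]. Our low-degree bound uses the cumulant method of Schramm and Wein [13], which was applied to clustering in [14]. Other low-degree gaps are known for semi-supervised classification with sparse means [15] and for drifting halfspaces [16]. To our knowledge, the joint law in $S$, $R$ and $q$, with its three exponents, is new.

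**Notation.** The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\mathbb I[\cdot]$ for an indicator, TV for total variation distance, and KL for Kullback–Leibler divergence.

## II. Background

There are $K$ agents and two hypotheses, $0$ and $1$. Agent $k$ observes features in $\mathbb R^{M_k}$. Stacking the agents gives vectors in $\mathbb R^M$, where $M=\sum_kM_k$. A *drift process* specifies, for $t=1,\dots,T$, a true hypothesis $\theta_t$ and a model, which is a pair of means $m_t(0),m_t(1)\in\mathbb R^M$. It may be deterministic or random.

**Assumption 1 (Data streams).** The stacked prediction sample $x_t$ equals $m_t(\theta_t)$ plus standard Gaussian noise. At each instant, each agent also receives a training pair with probability $q\in(0,1]$. Its label $\theta'$ is a fair bit, and its feature is that agent's part of $m_t(\theta')$ plus standard Gaussian noise. All arrivals, labels and noises are mutually independent, and independent of the drift process. We call the arrivals and labels the *schedule*. □

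**Assumption 2 (Identifiability and drift budgets).** For some $\Delta\in(0,1]$, we have $\|m_t(1)-m_t(0)\|\ge\Delta$ for all $t$. The expected numbers of changes of the hypothesis and of the model are at most $S$ and $R$, respectively, where $1\le R\le S$ are integers. □

The log likelihood ratios are affine, so the logistic model of [1] is correctly specified. The lower bounds are therefore not caused by model mismatch.

### A. Cost and Classes of Strategies

A strategy produces a decision $\widehat\theta_t$ from the data up to time $t$. Its cost is the expected number of wrong decisions,
$$\mathcal E=\sum_{t=1}^T\mathbb P[\widehat\theta_t\ne\theta_t].$$
Our lower bounds let the strategy see the data of all agents and know the law of the drift process. They therefore apply to every agent of every network.

In A²SL, agent $j$ estimates its log likelihood ratio by a function $d_{j,t}$, obtained by stochastic gradient descent on the training pairs. With combination weights $a_{jk}$ and discount $\delta$, the log belief ratio in favor of hypothesis $1$ obeys
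$$\beta_{k,t}=\sum_{j=1}^K a_{jk}\big[(1-\delta)\beta_{j,t-1}+d_{j,t}(x_{j,t})\big].\tag{1}$$
Unrolling (1) shows that the decision of each agent belongs to the following class.

**Definition 1 (Score-accumulating strategies).** A strategy is *score-accumulating* if
$$\widehat\theta_t=\mathbb I\Big[\sum_{s\le t}\phi_{t,s}(x_s)>0\Big],\tag{2}$$
where the $\phi_{t,s}:\mathbb R^M\to\mathbb R$ are arbitrary measurable functions, chosen using the training data up to time $t$ and independent randomness. □

This class allows nonlinear classifiers, joint training across agents, time-varying parameters and rescoring of old samples. To discuss computation, we also use the standard low-degree model [13].

**Definition 2 (Degree-$D$ strategies).** A *degree-$D$ strategy* outputs a real-valued belief $\mu_t$ in hypothesis $1$ that is a polynomial of degree at most $D$ in all training and prediction features seen so far. The coefficients may depend on $t$ and on the schedule. Its cost is $\mathcal E_2=\sum_{t\le T}\mathbb E(\mu_t-\theta_t)^2$. □

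For binary outputs, $\mathcal E_2=\mathcal E$. Rounding any belief at $1/2$ gives $\mathcal E\le4\mathcal E_2$. The two costs are thus equivalent for unrestricted strategies.

## III. Scanning Strategies

Our upper bounds share one template. It looks for the shortest window on which some direction visibly separates the two training classes, and then classifies the prediction data along that direction. The data-driven window is in the spirit of Lepski's method [17].

At time $t$, let $y_i(\theta)\in\mathbb R^M$ stack each agent's $i$-th most recent training feature with label $\theta$. Any quantity that needs an unavailable sample is skipped.

> **Algorithm 1 (Scanning at time $t$).** For $r=1,2,\dots,t$:
>
> 1. Let $\bar x$ be the average of the last $r$ prediction samples. Let $\bar y(\theta)$ be the average of $y_1(\theta),\dots,y_r(\theta)$. Set $\sigma_r=4\sqrt{\log(3t)/r}$.
> 2. Build the candidate unit vectors of scale $r$, described below.
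> 3. If some candidate $h$ satisfies $|h^\top(\bar y(1)-\bar y(0))|>10\sigma_r$, take the first such $h$. Output the $\theta$ that minimizes $|h^\top(\bar x-\bar y(\theta))|$, and stop.
>
> Output $0$ in case of a tie, or if the scan never stops.

– *Labeled candidates.* For each $n\ge1$, normalize the vector $\sum_{i=r+1}^{r+n}\big(y_i(1)-y_i(0)\big)$.

– *Spectral candidates.* Cut time into blocks $\{(i-1)r+1,\dots,ir\}$ and keep those that end by $t-r$. For each run of $N\ge2$ consecutive blocks, let $Y$ be the $M\times N$ matrix whose columns are the block sums of the prediction samples divided by $\sqrt r$. The candidate is
$$h=\frac{Y\widehat a}{\|Y\widehat a\|},\qquad \widehat a\in\arg\max_{a\in\mathcal A}\|Ya\|,\tag{3}$$
where $\mathcal A$ is the set of unit vectors whose entries sum to zero.

– *Exhaustive candidates.* For each such run and each $1\le J\le N/2$, use (3) with $\mathcal A$ the set of vectors that have $J$ entries equal to $1/\sqrt{2J}$, $J$ entries equal to $-1/\sqrt{2J}$, and zeros elsewhere.

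The *labeled scan* uses only labeled candidates. Its window and direction depend only on training data, so it is score-accumulating. The *spectral scan* adds the spectral candidates, which takes polynomially many singular value decompositions. The *exhaustive scan* adds the exhaustive candidates instead. None of them uses $S$, $R$, $\Delta$, $q$ or $T$.

All three depend on the features only through inner products, which are sums of local inner products. On a strongly connected graph of diameter $d_G$, the agents can relay these local terms and output the same decisions $d_G$ instants later. This adds at most $(S+1)d_G$ to the cost.

## IV. Limits of Doubly Adaptive Learning

Define
$$B_\alpha=\frac1{\Delta^2}\Big(\underbrace{S}_{\text{hypothesis drift}}+\underbrace{R\sqrt M/q}_{\text{model drift}}+\underbrace{q^{-\alpha}\sqrt{MRS}}_{\text{interaction}}\Big).\tag{4}$$
All statements hold under Assumptions 1 and 2, for every admissible value of the parameters.

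**Theorem 1 (Converse for all strategies).** *There is a drift process on which every strategy has $\mathcal E\ge c\min\{T,B_0\}$.*

*Proof.* See Appendix A. ∎

**Theorem 2 (Converse for the A²SL architecture).** *There is a drift process on which every score-accumulating strategy has $\mathcal E\ge c\min\{T,B_{1/2}\}$.*

*Proof.* See Appendix B. ∎

**Theorem 3 (Low-degree converse).** *Let $D\ge1$ and $T\ge q^{-1/2}B_{1/4}$. There is a drift process, with all means of norm at most $\Delta$, on which every degree-$D$ strategy has $\mathcal E_2\ge cD^{-4}B_{1/4}$.*

*Proof.* See Appendix C. ∎

**Theorem 4 (Achievability).** *On every drift process,*
$$\mathcal E\le C\,B_\alpha\log(3T),$$
*with $\alpha=1/2$ for the labeled scan, $\alpha=1/4$ for the spectral scan, and $\alpha=0$ for the exhaustive scan.*

*Proof.* See Appendix D. ∎

The exponents have an informal explanation. Take $\Delta=1$. With a direction estimated from $n$ samples per class, a hypothesis change takes about $M/n$ instants to detect. Waiting for $n$ labels can cost $n/q$ errors. If every misclassified prediction sample is later found and reused, then $n$ samples cost only $n$ errors.

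The environment can hide those samples from a spectral search by letting one hypothesis occupy only a fraction $\sqrt q$ of the time. The search then gains nothing on the labels, and the wait costs $n/\sqrt q$ errors. In each case, minimizing $SM/n+Rq^{-2\alpha}n$ over $n$ gives the interaction term.

The converses also constrain any guarantee that charges the two drifts separately.

**Corollary 1 (Product of the adaptation costs).** *Let $c_\star$ be a constant valid in Theorems 1 and 2. Suppose a strategy guarantees $\mathcal E\le St_h+Rt_m$ for all $1\le R\le S$, where $0<t_h\le t_m<c_\star T/3$. Then $t_ht_m\ge cM/\Delta^4$. If the strategy is score-accumulating, then $t_ht_m\ge cM/(q\Delta^4)$.*

*Proof.* Take $R=1$ and $S=\lceil t_m/t_h\rceil$. The guaranteed cost is at most $3t_m<c_\star T$. Hence $3t_m\ge c_\star\Delta^{-2}q^{-\alpha}\sqrt{Mt_m/t_h}$, with $\alpha=0$ or $\alpha=1/2$, respectively. ∎

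## V. Illustrative Examples

### A. The Two Drifts Do Not Add

Let $q=\Delta=1$, let $M$ be a perfect square, and let $T=M^2$. Suppose first that the hypothesis changes $M$ times under a fixed unknown model. Theorem 4 with $R=1$ gives cost $O(M\log M)$. Suppose next that the model changes $\sqrt M$ times under a fixed unknown hypothesis. Theorem 4 with $S=R=\sqrt M$ gives the same bound.

When both kinds of change are allowed, Theorem 1 forces cost $\Omega(M^{5/4})$ on every strategy.

### B. Scarce Labels

Let $\Delta=1$, $q=M^{-1/2}$, $S=MR$ and $T=3M^2R$. The table gives the worst-case cost divided by $S$.

| Lower bound | Applies to | Upper bound | Attained by |
|---|---|---|---|
| $cM^{1/4}$ | score accumulation, including A²SL | $CM^{1/4}\log T$ | labeled scan |
| $cD^{-4}M^{1/8}$ | degree-$D$ beliefs, in cost $\mathcal E_2$ | $CM^{1/8}\log T$ | spectral scan |
| $c$ | all strategies | $C\log T$ | exhaustive scan |

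Here the best strategy pays only a logarithmic number of errors per hypothesis change. A²SL pays a power of the dimension under every tuning.

## VI. Conclusion

For binary Gaussian problems, we determined up to one logarithm both the minimax cost of doubly adaptive learning and the minimax cost within the A²SL architecture. Each contains an interaction between the two drifts, and they differ by a factor of up to $q^{-1/2}$.

Some limits of scope remain. The upper bounds assume two hypotheses and known isotropic noise. The scans use more memory and communication than A²SL, and we do not claim that A²SL itself attains $B_{1/2}$. Theorem 3 is unconditional for polynomial beliefs, but it is only evidence that $1/4$ is the best exponent in polynomial time.

## Appendix A. Proof of Theorem 1

### A. Useful Results

A fair bit cannot be guessed with error below $(1-\mathrm{TV})/2$, where TV is taken between the two laws of the data. We also use $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}(P\|Q)\le\log\mathbb E_Q(dP/dQ)^2$.

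Put $\epsilon=\Delta/\sqrt M$, and let $u$ be uniform on $\{\pm\epsilon\}^M$. Suppose the side information $\mathcal F$ consists of data independent of $u$, together with $n_j$ observations of each $u_j$ in standard Gaussian noise. Suppose the counts $n_j$ are independent of $u$ and of the noise, and have mean at most $n$.

Given $\mathcal F$, the $u_j$ are independent. Their means are $\widehat u_j=\epsilon\tanh(\epsilon\Sigma_j)$, where $\Sigma_j$ is the sum of the observations of $u_j$. Given the counts, and with $y=n_j\epsilon^2$, we have $\mathbb E\tanh^2(\epsilon\Sigma_j)\le\min\{1,y+y^2\}\le2y$. Therefore
$$\mathbb E\|\widehat u\|^2\le2n\Delta^4/M.\tag{5}$$
If $u'$ is a conditionally independent copy of $u$, Hoeffding's lemma gives
$$\mathbb E\big[e^{\lambda u^\top u'}\mid\mathcal F\big]\le\exp\Big(\lambda\|\widehat u\|^2+\frac{\lambda^2\Delta^4}{2M}\Big).\tag{6}$$
Let $P_u$ be the law of $r$ independent $\mathcal N(u,I)$ samples, and let $L_u=dP_u/dP_0$. Then
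$$\mathbb E_{P_0}[L_uL_{u'}]=e^{ru^\top u'}.\tag{7}$$

The *block process* $\mathcal P(N,\ell,p)$ has $R$ epochs, each made of $N$ blocks of $\ell$ instants. In each epoch, $m(0)=0$ and $m(1)=u$, with $u$ drawn afresh. Each block has an independent Bernoulli$(p)$ hypothesis. The expected number of hypothesis changes is at most $2pRN$.

Each process below is specified up to a time $T_0$, frozen afterwards, and cut at $T$. If the error probability is at least $1/4$ at all times up to $T_0$, then $\mathcal E\ge\min\{T,T_0\}/4$.

### B. The Three Terms

It suffices to give a process for each term of $B_0$ and to choose the one for the largest term.

*Hypothesis drift.* Fix means $0$ and $u$, and use $S$ blocks of length $\lfloor\Delta^{-2}\rfloor$ with independent fair hypotheses. Within a block, KL is at most $1/2$. The error is thus at least $1/4$ for $T_0\ge S/(2\Delta^2)$ instants.

*Model drift.* Let $L=\lfloor\sqrt M/(4q\Delta^2)\rfloor$. If $L=0$, this term is at most $4S$ and is already covered. Otherwise use $R$ independent epochs of length $L$. In each, draw a fair hypothesis $\theta$ and set $m(\theta)=0$ and $m(1-\theta)=u$.

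The prediction data are then pure noise. Let $n_j$ count the training observations of $u_j$ in the current epoch. It is binomial with mean at most $\sqrt M/(8\Delta^2)$. Under either value of $\theta$, the KL divergence of the epoch's data from the all-noise law is at most
$$\mathbb E\sum_j\log\cosh(n_j\epsilon^2)\le\frac{\epsilon^4}2\sum_j\mathbb En_j^2\le\frac12\Big(\frac18+\frac1{64}\Big)<\frac18 .$$
Both laws are within TV distance $1/4$ of the all-noise law. The error is therefore at least $1/4$ for $RL$ instants.

*Interaction.* Let $N=\lfloor S/R\rfloor$ and $\ell=\lfloor\sqrt{M/N}/(3\Delta^2)\rfloor$. If $\ell=0$, then $\sqrt{MRS}\le3S$ and we are done. Otherwise use $\mathcal P(N,\ell,1/2)$.

At time $t$, let $\mathcal F$ contain all training data so far, and all earlier blocks together with their true hypotheses. Then (5) holds with $n=2N\ell$. Given $\mathcal F$, the bit $\theta_t$ is fair. The $r\le\ell$ samples of the current block follow either $P_0$ or the posterior mixture of the $P_u$. By (5)–(7), the expected KL divergence of this mixture from $P_0$ is at most
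$$\ell\,\mathbb E\|\widehat u\|^2+\frac{\ell^2\Delta^4}{2M}\le\frac{9N\ell^2\Delta^4}{2M}\le\frac12 .$$
The error is at least $1/4$ for $RN\ell\ge c\sqrt{MRS}/\Delta^2$ instants. ∎

## Appendix B. Proof of Theorem 2

The idea is that, in (2), past prediction data can only move the threshold applied to the current block. We show that no threshold helps, even one chosen with knowledge of $u$.

By Theorem 1, only the interaction term needs proof. Set
$$N=\lfloor S/R\rfloor,\qquad\ell=\Big\lfloor\frac1{16\Delta^2}\sqrt{\frac M{qN}}\Big\rfloor .$$
If $qN<1$, then $\sqrt{MRS/q}\le\sqrt2R\sqrt M/q$. If $\ell=0$, then $\sqrt{MRS/q}\le16S$. Theorem 1 covers both cases. Otherwise use $\mathcal P(N,\ell,1/2)$ and fix $t\le\min\{T,RN\ell\}$.

Let $\mathcal F$ consist of the training data up to $t$ and the strategy's randomness. It determines the functions $\phi_{t,s}$, and (5) holds with $n=qN\ell/2$. Write the sum in (2) as $V+V'$, where $V$ collects the $r\le\ell$ terms of the current block.

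Given $(\mathcal F,u,V')$, the bit $\theta_t$ is fair, and the current block has law $P_0$ or $P_u$. The conditional error is therefore at least $(1-\kappa)/2$, where
$$\kappa=\sup_{v}\big|P_u[V\le v]-P_0[V\le v]\big| .$$
It remains to prove that $\mathbb E\kappa\le1/2$.

Fix $\mathcal F$, and let $F$ be the distribution function of $V$ under $P_0$. With an independent uniform variable $\xi$ on $[0,1]$, put $U=F(V-)+\xi\,(F(V)-F(V-))$. Under $P_0$, the variable $U$ is uniform, and the events $\{V\le v\}$ and $\{U\le F(v)\}$ agree almost surely. They also agree under $P_u$, since $P_u\ll P_0$.

Hence, with $G_u(y)=P_u[U\le y]$, we have $\kappa\le\sup_y|G_u(y)-y|$. The function $G_u$ is nondecreasing with values in $[0,1]$. So if $G_u(y_0)-y_0=b>0$, then $y_0+b\le1$ and $G_u(y_0+z)-(y_0+z)\ge b-z$ for $0\le z\le b$. Negative deviations are symmetric. It follows that
$$\kappa^3\le3\int_0^1(G_u(y)-y)^2\,dy.\tag{8}$$

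Work in $L^2(P_0)$, enlarged to include $\xi$. The function $f_y=\mathbb I[U\le y]-y$ does not depend on $u$. It satisfies $\|f_y\|^2=y(1-y)$ and $G_u(y)-y=\langle f_y,L_u-1\rangle$. Cauchy–Schwarz in the product space and (7) give
$$\begin{aligned}\mathbb E\big[(G_u(y)-y)^2\mid\mathcal F\big]&=\big\langle f_y^{\otimes2},\ \mathbb E[(L_u-1)^{\otimes2}\mid\mathcal F]\big\rangle\\&\le y(1-y)\,\mathbb E\big[(e^{ru^\top u'}-1)^2\mid\mathcal F\big]^{1/2}.\end{aligned}$$
Jensen's inequality gives $\mathbb E[e^{ru^\top u'}\mid\mathcal F]\ge e^{r\|\widehat u\|^2}\ge1$. By (6), the last conditional expectation in the display is thus at most $e^Z-1$, where
$$Z=2\ell\|\widehat u\|^2+2\ell^2\Delta^4/M .$$
Now (8) yields $\mathbb E[\kappa^3\mid\mathcal F]\le\frac12\sqrt{e^Z-1}$. Since $\kappa\le1$,
$$\mathbb E[\kappa\mid\mathcal F]^6\le\min\{1,(e^Z-1)/4\}\le Z .$$
Taking expectations and using (5) and $qN\ge1$, we get
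$$(\mathbb E\kappa)^6\le\mathbb EZ\le2(qN+1)\ell^2\Delta^4/M\le1/64 .$$
The error is thus at least $1/4$ for $RN\ell\ge c\sqrt{MRS/q}/\Delta^2$ instants. ∎

## Appendix C. Proof of Theorem 3

We use the following result of Schramm and Wein [13, Fact 1.1, Theorem 2.2 and Section 2.5], written as a sum over ordered tuples. Let $X$ be a bounded random vector, $x$ a bounded scalar function of $X$, and $W$ independent standard Gaussian noise. Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E\big(f(X+W)-x\big)^2\ge\mathbb Ex^2-\sum_{d=0}^D\frac1{d!}\sum_{\nu_1,\dots,\nu_d}\operatorname{cum}(x,X_{\nu_1},\dots,X_{\nu_d})^2,\tag{9}$$
where cum denotes the joint cumulant.

### A. The Drift Process

Theorem 1 and rounding give a process with $\mathcal E_2\ge cB_0$, so again only the interaction term needs proof. Put
$$\Gamma=\frac{\sqrt q\,S}R,\qquad\ell=\Big\lfloor\frac{\sqrt{M/\Gamma}}{2e(D+1)^4\Delta^2}\Big\rfloor .$$
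Then $q^{-1/4}\sqrt{MRS}=S\sqrt{M/\Gamma}=R\sqrt{M\Gamma/q}$. If $\Gamma<1$, $\Gamma>M$ or $\ell=0$, these identities give $B_{1/4}\le CD^4B_0$, and we are done.

Otherwise use $\mathcal P(N,\ell,p)$ with $p=\sqrt q/4$ and $N=\lfloor\Gamma/q\rfloor$. It is admissible because $2pRN\le S/2$.

Fix $t\le\min\{T,RN\ell\}$ and condition on the schedule. Apply (9) with $X$ the noiseless features up to $t$ and $x=\theta_t$. Entries from earlier epochs are independent of the current epoch, so tuples containing them have zero cumulant. The remaining entries that are not identically zero are of two kinds:

- Prediction entries $z_iu_j$, where $z_i$ is the hypothesis of block $i$. There are at most $\ell$ for each pair $(i,j)$.
- Training entries $u_j$. Their number $n_j$ is binomial, with mean at most $qN\ell\le\Gamma\ell$.

### B. Bound on the Cumulants

The term $d=0$ in (9) equals $p^2$. Consider a tuple of length $d\ge1$. Suppose it has $a$ training entries, involves $w$ distinct coordinates, and involves $b$ distinct blocks other than the current one.

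Form a multigraph on these coordinates, these blocks and the current block, with one edge for each prediction entry. If it is disconnected, the arguments of the cumulant split into two independent nonempty groups, and the cumulant vanishes. By sign symmetry, it also vanishes if some coordinate occurs an odd number of times. A nonzero cumulant therefore requires
$$a+b\le d-w,\qquad w\le d/2.\tag{10}$$

Expand the cumulant as a sum over partitions $\pi$ of its $d+1$ arguments. Each product of moments involves all $b+1$ Bernoulli variables, so its modulus is at most $\epsilon^dp^{b+1}$. The coefficients have total modulus $\sum_\pi(|\pi|-1)!$. This sum counts the ordered partitions with $x$ in the first part, so it is at most $(d+1)^d$. Hence
$$|\operatorname{cum}|\le(d+1)^d\epsilon^dp^{b+1}.\tag{11}$$

Define the *pattern* of a tuple by recording, at each position, the kind of entry, its coordinate and its block. Coordinates and noncurrent blocks are renamed in order of first appearance. There are at most $(d(d+2))^d\le(d+1)^{2d}$ patterns.

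The $i$-th factorial moment of $n_j$ is at most $(\Gamma\ell)^i$, and $\Gamma\ell\ge1$. A set of size $a$ has at most $d^d$ partitions, so $\mathbb En_j^a\le d^d(\Gamma\ell)^a$. By Hölder's inequality, the number of tuples with a given pattern, averaged over the schedule, is at most $N^bM^w\ell^{d-a}d^d(\Gamma\ell)^a$.

Next, $Np^2\le\Gamma$, $1\le\Gamma\le M$ and (10) give
$$\Gamma^a(Np^2)^bM^w\le\Gamma^{d-w}M^w\le(\Gamma M)^{d/2}.$$
Combine these estimates with (11) and $d^d/d!\le e^d$. The averaged term of order $d$ in (9) is at most
$$p^2\Big[e(d+1)^4\epsilon^2\ell\sqrt{\Gamma M}\Big]^d\le p^22^{-d}.$$
Consequently $\mathbb E(\mu_t-\theta_t)^2\ge p-2p^2\ge p/2$, and $\mathcal E_2\ge\frac p2\min\{T,RN\ell\}$.

Finally, $pT\ge B_{1/4}/4$ and $pRN\ell\ge S\ell/8\ge cD^{-4}\Delta^{-2}q^{-1/4}\sqrt{MRS}$. ∎

## Appendix D. Proof of Theorem 4

Throughout, $\Lambda=\log(3T)$.

### A. Useful Intermediate Result

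**Lemma 1 (Recovery of a direction).** *Let $Y=v\zeta^\top+W$ be an $M'\times N'$ matrix, where $\|v\|=1$ and $W$ has independent standard Gaussian entries. Let $\mathcal A$ be either a finite set of unit vectors, with $\chi=\Lambda+\log|\mathcal A|$, or the unit sphere, with $\chi=\Lambda+N'$. Put $\gamma=\max_{a\in\mathcal A}|\zeta^\top a|$. There is an absolute constant $C_0$ such that, if $\gamma^2\ge C_0(\sqrt{M'\chi}+\chi)$, then with probability at least $1-4e^{-\Lambda}$ the vectors in (3) satisfy*
$$|\zeta^\top\widehat a|\ge\gamma/2,\qquad|v^\top h|\ge\tfrac12\min\{1,\gamma/\sqrt{M'}\}.$$

*Proof.* With the stated probability, every $a\in\mathcal A$ satisfies
$$\big|\|Wa\|^2-M'\big|\le C(\sqrt{M'\chi}+\chi),\qquad|v^\top Wa|\le C\sqrt\chi .$$
For finite $\mathcal A$, this follows from the chi-square tail bound [18, Lemma 1], the Gaussian tail bound and a union bound. For the sphere, $\sup_a\big|\|Wa\|-\sqrt{M'}\big|\le\sqrt{N'}+\sqrt{2\Lambda}$ except with probability $2e^{-\Lambda}$ [19, Corollary 5.35]. Also, $\|W^\top v\|\le\sqrt{N'}+\sqrt{2\Lambda}$ except with probability $e^{-\Lambda}$.

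For large $C_0$, the two displayed bounds are at most $\gamma^2/100$ and $\gamma/100$. Then $\|Ya\|^2-M'$ is within $0.03\gamma^2$ of $(\zeta^\top a)^2$ for every $a$. Hence $(\zeta^\top\widehat a)^2\ge0.94\gamma^2$. This gives $|v^\top Y\widehat a|\ge0.95\gamma$, while $\|Y\widehat a\|^2\le M'+1.03\gamma^2$. Both claims follow. ∎

### B. Windows Used in the Analysis

Let $C_1$ be a sufficiently large absolute constant, and define
$$n(y)=\big\lceil C_1\Delta^{-2}(\Lambda+y\sqrt{M\Lambda})\big\rceil,\qquad\omega=\min\{1,q^{-\alpha}\sqrt{R/S}\}.$$
Set $\ell=n(\omega)$, $n_0=n(1)$, $n_1=n(1/\omega)$, and $\tau_i=\lceil8n_i/q\rceil$ for $i=0,1$. Then $\ell\le n_0\le n_1$, and
$$\ell\Delta^2\ge C_1\Lambda,\qquad n_0^2\Delta^4\ge C_1^2M\Lambda,\qquad\ell n_1\Delta^4\ge C_1^2M\Lambda.\tag{12}$$

Condition on the drift process, and let $S'$ and $R'$ be its numbers of changes. An *epoch* is a maximal interval with a constant model. The *age* of $t$ is the number of instants of its epoch up to and including $t$. Fix $t$ of age at least $\tau_0$, and write $u=m_t(1)-m_t(0)$.

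We discard three kinds of events, of total probability at most $t^{-2}+C/T$.

1. *Too few labels.* If the age is at least $\tau_i$, we require every agent to have $2n_i$ samples of each label from the current epoch. By Chernoff's bound, this fails with probability at most $2Ke^{-n_i/2}\le2e^{-\Lambda}$, since $K\le M\le e^{\sqrt M}$.
2. *Large projected noise.* For every scale $r$ and candidate $h$, we require the noise in each of $h^\top\bar x$, $h^\top\bar y(0)$ and $h^\top\bar y(1)$ to have modulus at most $\sigma_r$. Given the schedule, $h$ uses none of the samples in these averages, so each noise is $\mathcal N(0,1/r)$. There are at most $2t^4$ pairs $(r,h)$. The failure probability is at most $12t^4(3t)^{-8}\le t^{-2}$.
3. *Failure of Lemma 1* in the at most two applications made below at time $t$.

Call a candidate *$n$-accurate* if
$$|h^\top u|\ge\tfrac\Delta2\min\{1,\Delta\sqrt{n/(2M)}\}.$$
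By (12), the right side exceeds $12\sigma_r$ when $(r,n)$ is $(n_0,n_0)$ or $(\ell,n_1)$. In both cases, an $n$-accurate candidate of scale $r$ passes the test in step 3 of Algorithm 1.

### C. When the Decision Is Correct

*Labeled candidates.* A labeled candidate built from $n\ge n_0$ pairs of the current epoch is the normalization of $\sqrt{n/2}\,u$ plus standard Gaussian noise. By Lemma 1 with $N'=1$ and $\mathcal A=\{1\}$, it is $n$-accurate. The scan therefore stops at some $r\le n_0$. If the age is at least $\tau_1$, it stops at some $r\le\ell$.

*The decision.* Suppose the scan stops at $r\le n_0$ with observed gap $G>10\sigma_r$. Suppose also that at most a quarter of the last $r$ instants have a hypothesis other than $\theta_t$. Since $|h^\top u|\le G+2\sigma_r$,
$$|h^\top(\bar x-\bar y(\theta_t))|\le\tfrac14|h^\top u|+2\sigma_r\le\tfrac14G+\tfrac52\sigma_r<\tfrac12G,\tag{13}$$
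so the decision is correct.

*Unlabeled candidates.* Let $\alpha\in\{0,1/4\}$ and $J=\lceil q^{-2\alpha}n_1/\ell\rceil$. Consider the $N$ blocks of scale $\ell$ that lie in the current epoch and end by $t-\ell$. Call $t$ *ripe* if, for each hypothesis, at least $J$ of these blocks carry that hypothesis throughout.

We claim that at a ripe instant the scan stops at some $r\le\ell$. This is already known if the age is at least $\tau_1$, so assume that $N\le\tau_1/\ell\le9n_1/(q\ell)$.

Let $z_i$ be the fraction of block $i$ spent under hypothesis $1$. For a zero-sum vector $a$, the common mean $m_t(0)$ cancels, and $Ya=\sqrt\ell\,(z^\top a)u+Wa$. Contrasting $J$ blocks of each hypothesis gives
$$2\gamma^2\ge J\ell\Delta^2\ge q^{-2\alpha}n_1\Delta^2.\tag{14}$$

For the exhaustive scan, $|\mathcal A|\le T^{2J}$, so $\chi\le3J\Lambda$. By (12) and (14), $2\gamma^2\ge C_1J\Lambda$ and $4\gamma^4\ge J\ell n_1\Delta^4\ge C_1^2MJ\Lambda$. Lemma 1 applies, and the candidate is $n_1$-accurate.

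For the spectral scan, (12) and (14) give $2\gamma^2\ge C_1\Lambda$ and
$$4\gamma^4\ge n_1^2\Delta^4/q\ge N\ell n_1\Delta^4/9\ge C_1^2MN\Lambda/9 .$$
Thus $\gamma^2\ge C_0(3\sqrt{MN\Lambda}+\Lambda)$. Let $Q$ have orthonormal columns spanning the zero-sum vectors. The candidate $h$ is the leading left singular vector of $YQ$, which is a rank-one matrix plus standard Gaussian noise.

If $N-1\le M$, apply the second conclusion of Lemma 1 to $YQ$. If $N-1>M$, apply the first conclusion to $(YQ)^\top$, whose maximizer is $\pm h$, to get $|h^\top u|\ge\|u\|/2$. The bound on $\gamma^2$ meets the hypothesis of the lemma in both cases. So $h$ is $n_1$-accurate, and the claim is proved.

### D. Counting the Remaining Instants

At most $S'\ell$ instants have a hypothesis change within their last $\ell$ samples. Set these aside. At every other instant of age at least $\tau_0$, a scan that stops at some $r\le\ell$ is correct by (13).

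For the labeled scan, the only instants left are those of age less than $\tau_1$. There are at most $(R'+1)\tau_1$ of them.

For the other two scans, also set aside the at most $(R'+1)\tau_0$ instants of age less than $\tau_0$. The instants of an epoch that are not ripe form an initial interval $I$. Let $S_I$ be the number of hypothesis changes in $I$. One hypothesis, which we call *rare*, occupies at most $\nu=(J+S_I+3)\ell$ instants of $I$. Indeed, at the last instant of $I$ it fills fewer than $J$ of the available blocks, at most $S_I$ blocks are mixed, and fewer than $3\ell$ instants of $I$ lie outside these blocks.

Call $t\in I$ *exposed* if the rare hypothesis occupies more than a quarter of some window $[s,t]\subseteq I$. Select such a window for the last exposed instant, then for the last exposed instant before that window, and so on. The selected windows are disjoint, cover all exposed instants, and have total length at most $4\nu$.

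At an unexposed instant, $\theta_t$ is not the rare hypothesis, as the window $[t,t]$ shows. If its age is at least $\tau_0$, then (13) applies at whichever scale the scan stops.

Summing over epochs, for each of the three scans, all but
$$C\big[S'\ell+(R'+1)(n_0/q+q^{-2\alpha}n_1)\big]$$
instants have error probability at most $t^{-2}+C/T$. Averaging over the drift process gives
$$\mathcal E\le C\big(S\ell+Rn_0/q+Rq^{-2\alpha}n_1\big).$$
Finally, $\omega\le q^{-\alpha}\sqrt{R/S}$, $1/\omega\le1+q^\alpha\sqrt{S/R}$ and $q^{-2\alpha}\le1/q$. Therefore
$$\mathcal E\le\frac C{\Delta^2}\Big[\Big(S+\frac Rq\Big)\Lambda+\Big(\frac{R\sqrt M}q+q^{-\alpha}\sqrt{MRS}\Big)\sqrt\Lambda\Big]\le C\Lambda B_\alpha .\qquad∎$$
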